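# Exact Sequential Coordination of Connected and Automated Vehicles Under Terminal Speed and Newell-Type Rear-End Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahbub and Malikopoulos gave a priori conditions and a closed-form solution for the minimum-energy control of a connected and automated vehicle (CAV) under speed and acceleration bounds. Their analysis, like its 2026 refinement, leaves the terminal speed free and omits the rear-end safety constraint. This paper addresses both restrictions. For one CAV whose terminal speed lies in any closed interval, we give necessary and sufficient conditions for feasibility and for each constrained arc, and we express the solution by radicals.

We then consider $N$ identical CAVs with given arrival times. They plan in sequence, keep a constant speed after the control zone, and obey Newell's spacing rule, with slack at entry. We prove that each CAV meets the part of its safety boundary generated inside the control zone on at most one interval. Two separately computed times and two further tests determine the optimal trajectory or show that none exists. The whole queue is solved exactly in $O(N)$ real operations, counting root extraction for polynomials of bounded degree as one operation. Already for two CAVs, the junction point need not be expressible by radicals.

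## 1 Introduction

### 1.1 Motivation

In hierarchical coordination of CAVs, a scheduler assigns each vehicle a time at which to reach an intersection, and the vehicle computes a minimum-energy trajectory that meets it. In dense traffic the vehicle must also stay behind its predecessor and arrive at a suitable speed. The usual method adds one constrained arc for each observed violation and solves the junction equations again. It gives no advance bound on the number of rounds.

### 1.2 Literature Review

The low-level problem studied here comes from Malikopoulos et al. (2018). Meng and Cassandras (2020) enumerated constrained profiles for a vehicle approaching a signal. Mahbub and Malikopoulos (2021) identified the active speed and control constraints from the boundary data and obtained explicit junction points. They left existence and constrained terminal speed for later work. Tzortzoglou et al. (2026) completed that classification and simplified its formulas, still for one vehicle with free terminal speed and a feasible arrival time.

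Parts of the problem with fixed terminal speed are known. Nguyen and Au (2019) described the reachable arrival times and speeds. A speed bound alone leads to the local problem of monotone spline interpolation; see Fredenhagen et al. (1999). For a control bound alone, Bauschke et al. (2018) derived the saturated affine form of the control and computed it numerically.

For rear-end safety, Han et al. (2018) gave analytical state-constrained solutions for a vehicle behind a leader. Xiao and Cassandras (2018) treated a safe distance linear in speed. They gave a sufficient condition for inactivity and derived constrained arcs when the speed and control bounds are inactive. Zhou et al. (2015) used the spacing rule of Newell (2002) with speed and control bounds. They constructed feasible trajectories that merge into a shifted copy of the predecessor's trajectory, without claiming optimality.

### 1.3 Objectives and Contributions of the Paper

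Our objective is to extend the condition-based solution to terminal speed and rear-end constraints. Under the model and assumptions of Section 2, the contributions are:

1. exact feasibility and activation conditions, and a solution by radicals, for one CAV with any terminal speed interval (Theorems 1 and 2);
2. the structure of the optimal trajectory, and a complete set of conditions that determine it, for every CAV in a queue with all constraints present together (Theorems 3 and 4);
3. an exact solution of the queue in $O(N)$ algebraic operations, although its trajectories can have order $N^2$ arcs in total (Theorem 5);
4. a proof that no formula by radicals covers the rear-end constrained problem (Theorem 6).

### 1.4 Comparison With Related Work

The problem of Mahbub and Malikopoulos (2021) and Tzortzoglou et al. (2026) is the case $N=1$ with free terminal speed. The three regimes in Theorem 4 (boundary arc, inactive constraint, touch point) are those of the classical example of Bryson et al. (1963), which has a constant position bound. Computing the entry and exit pieces separately is an idea of Speyer et al. (1969).

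Here the boundary can have arbitrarily many arcs, and speed and control bounds can be active anywhere. The same three regimes suffice because the boundary is itself an optimal trajectory. The operation count uses the accounting of Graham's (1972) convex hull scan. The use of Galois groups to exclude closed forms in optimization follows Bajaj (1988).

### 1.5 Organization of the Paper

Section 2 formulates the problem. Section 3 analyzes constraint activation, and Section 4 solves the full problem. Section 5 gives examples and Section 6 concludes. Four proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Modeling Framework

CAVs $1,\dots,N$ travel in this order on one lane through a control zone $[0,L]$. CAV $i$ enters at time $t_i^0$ with speed $v_i^0\in[v_{\min},v_{\max}]$. It must reach the merging zone at a given time $t_i^m>t_i^0$, with speed in a nonempty closed interval $W_i\subseteq[v_{\min},v_{\max}]$. Its motion satisfies

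$$\dot p_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$

$$-b\le u_i\le a,\qquad v_{\min}\le v_i\le v_{\max}, \tag{2}$$

where $a=u_{\max}>0$, $b=-u_{\min}>0$ and $0\le v_{\min}<v_{\max}$ are common to all CAVs.

Fix $\delta>0$ and $h\ge0$. For $i\ge2$, the rear-end safety constraint is Newell's rule

$$p_i(t)\le q_i(t):=p_{i-1}(t-h)-\delta,\qquad t\in[t_i^0,t_i^m]. \tag{3}$$

For $h=0$ this is a constant safe distance. For $h>0$ the required gap is $\delta$ plus the distance that CAV $i$ covers in the next $h$ seconds.

**Assumption 1.** The CAVs plan in order, and CAV $i$ knows the optimal trajectory of CAV $i-1$.

**Assumption 2.** Each CAV $i$ keeps a constant speed after $t_i^m$.

**Assumption 3.** For $i\ge2$, we have $t_i^0\ge t_{i-1}^0+h$ and $q_i(t_i^0)>0$.

### 2.2 Low-level Optimal Control Problem

CAV $i$ solves

$$\min\ J(p_i)=\frac12\int_{t_i^0}^{t_i^m}u_i^2\,dt \tag{4}$$

subject to (1)–(3), $p_i(t_i^0)=0$, $v_i(t_i^0)=v_i^0$, $p_i(t_i^m)=L$ and $v_i(t_i^m)\in W_i$.

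A position function $x$ on an interval is *admissible* if it has a Lipschitz derivative and satisfies (2). Its *state* is $(x,\dot x)$, and $J(x)$ is its cost on that interval. An *arc* is a maximal interval on which $x$ is one polynomial. The symbol $\oplus$ denotes concatenation at matching states. A *two-point solution* is the cheapest admissible trajectory between two given states at two given times, ignoring (3).

Every family over which we minimize is convex, has a fixed initial state, and has a weakly compact set of controls in $L^2$. Since $J$ is strictly convex and weakly lower semicontinuous, each nonempty family has exactly one cheapest member.

## 3 Analysis of the Constrained Optimal Control Problem

In Sections 3.1 and 3.2 we omit (3). The horizon is $[0,T]$, the distance is any real number $L$, and the end speeds are $v_0,v_1\in[v_{\min},v_{\max}]$. The sign of $v_{\min}$ plays no role there.

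### 3.1 Condition of Constraint Exclusion

Let $\operatorname{sat}$ denote projection onto $[-b,a]$.

**Lemma 1.** *Let $x$ be admissible with control $u=\operatorname{sat}\lambda$, where $\lambda$ is Lipschitz. If $y$ is admissible with the same initial state and $e=\dot y-\dot x$, then*

$$J(y)-J(x)\ge\lambda(T)e(T)-\int_0^T\dot\lambda e\,dt. \tag{5}$$

*Suppose that $\dot\lambda=-j$ for a constant $j\ge0$, except on a possibly empty interval $C$ on which $\dot\lambda=0$ and $\dot x=v_{\max}$. Then $x$ is a two-point solution. If also $\lambda(T)=0$, it is optimal with free terminal speed.*

**Proof.** Convexity and the projection inequality $(\lambda-u)(\ddot y-u)\le0$ give $J(y)-J(x)\ge\int u\dot e\ge\int\lambda\dot e$. Integration by parts yields (5). In either of the last two assertions, competitors satisfy $\int e=0$ and $\lambda(T)e(T)=0$. The right side of (5) is then $-j\int_Ce\ge0$. ∎

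Every trajectory meeting the boundary data satisfies

$$\begin{aligned}P&:=aT-(v_1-v_0)=\textstyle\int_0^T(a-u)\,dt,\\ Q&:=bT+(v_1-v_0)=\textstyle\int_0^T(u+b)\,dt,\\ M&:=L-\tfrac T2(v_0+v_1)=\textstyle\int_0^T(\tfrac T2-t)u\,dt.\end{aligned} \tag{6}$$

The reflection $x\mapsto-x$ negates $L,v_0,v_1$ and $M$, exchanges $a$ and $b$, and replaces the speed range by $[-v_{\max},-v_{\min}]$. We may therefore take $M\ge0$.

If $M=0$, the problem is feasible exactly when $P,Q\ge0$, and the constant control $(v_1-v_0)/T$ is optimal. If $M>0$, it is infeasible when $\min(P,Q)\le0$ or $v_0=v_1=v_{\max}$. We call the remaining data with $M>0$ *nontrivial*. For these, the lower speed bound will be excluded. We also use the bound

$$v(t)\le\min\{v_0+at,\ v_{\max},\ v_1+b(T-t)\}. \tag{7}$$

### 3.2 Conditions of Constraint Activation

For nontrivial data put $\mu=\min(P,Q)$ and

$$M_1=\frac{\mu T}6,\qquad M_2=\frac{\mu T}2-\frac{2\mu^2}{3(a+b)},\qquad M_3=\frac{PQ}{2(a+b)}.$$

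Since $P+Q=(a+b)T$, we have $M_1\le M_2$ and $M_3-M_2=\mu^2/(6(a+b))$.

For $k=0,1$, put $\Delta_k=v_{\max}-v_k$ and $s_k=\sqrt{2\Delta_k}/U_k$, where $U_0=a$ and $U_1=b$. Define

$$\big(R_k(s),D_k(s)\big)=\begin{cases}\left(\dfrac{\Delta_k}{U_k}+\dfrac{U_ks^2}2,\ \dfrac{\Delta_k^2}{2U_k}+\dfrac{U_k^3s^4}{24}\right),&0\le s<s_k,\\[3mm] \left(\sqrt{2\Delta_k}\,s,\ \dfrac{(2\Delta_k)^{3/2}s}6\right),&s\ge s_k.\end{cases} \tag{8}$$

Direct integration shows that the ramp $\min\{U_k,t/s^2\}$ changes the speed by $\Delta_k$ in time $R_k(s)$. The integral of the accumulated speed change over that time is $D_k(s)$.

The sums $R=R_0+R_1$ and $D=D_0+D_1$ are continuous, strictly increasing and unbounded. If $R(0)<T$, define $\bar s$ by $R(\bar s)=T$. Put $K=v_{\max}T-L$. We call the data *speed-limited* if $R(0)<T$ and $K\le D(\bar s)$.

**Theorem 1.** *Consider nontrivial data. The two-point problem is feasible if and only if $K\ge D(0)$ for speed-limited data, and if and only if $M\le M_3$ for other data. Its solution has at most five arcs, each of degree at most three. Constrained arcs of positive length occur exactly as follows.*

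| Arc | Speed-limited data | Other data |
|---|---|---|
| $v=v_{\min}$ | never | never |
| $v=v_{\max}$ | $K<D(\bar s)$ | never |
| $u=a$ | $K<D(s_0)$ | $M>M_1$ if $P\le Q$; $M>M_2$ otherwise |
| $u=-b$ | $K<D(s_1)$ | $M>M_1$ if $Q\le P$; $M>M_2$ otherwise |

*The optimal control is $\operatorname{sat}\lambda$, with $\lambda$ given by Case 1 for speed-limited data and by Cases 2–4 for other data.*

**Case 1.** *Let $D(s)=K$, $t_1=R_0(s)$ and $t_2=T-R_1(s)$. Then*
$$\lambda=\big[(t_1-t)_+-(t-t_2)_+\big]/s^2.$$
*If $s=0$, the control is $a,0,-b$, with switches at $t_1$ and $t_2$.*

**Case 2** ($M\le M_1$). *Here $\lambda=(v_1-v_0)/T+12M(T/2-t)/T^3$.*

**Case 3** ($M_1<M\le M_2$). *Let $\rho=3T/2-3M/\mu$. Then $\lambda=a-2P(t-T+\rho)/\rho^2$ if $P<Q$, and $\lambda=-b+2Q(\rho-t)/\rho^2$ if $Q<P$. This case is empty if $P=Q$.*

**Case 4** ($M_2<M\le M_3$). *Let $\rho=\sqrt{24(M_3-M)/(a+b)}$. Then $\lambda=(a-b)/2+(Q-(a+b)t)/\rho$. If $\rho=0$, the control switches from $a$ to $-b$ at $Q/(a+b)$.*

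**Proof.** Integrating (7) without its middle term gives $M\le M_3$, with equality only for the profile with $\rho=0$. If $R(0)<T$, integrating (7) gives $K\ge D(0)$, with equality only for the profile with $s=0$. This proves necessity. It also proves optimality of these two extreme profiles whenever they are admissible.

In Case 1, $s\le\bar s$. Hence $t_1\le t_2$, strictly so exactly when $K<D(\bar s)$. By (8), the speed rises from $v_0$ to $v_{\max}$, stays there on $[t_1,t_2]$, and falls to $v_1$. The distance is $v_{\max}T-D(s)=L$. Ramp $k$ has a saturated arc exactly when $s<s_k$, that is, when $K<D(s_k)$.

In Case 2, (6) holds by integration, and $-b\le\lambda\le a$ is equivalent to $M\le M_1$.

In Case 3, either $a-u$ or $u+b$ is a triangle of base $\rho$ and area $\mu$ at one end of the horizon. The last integral in (6) is $\mu(T/2-\rho/3)=M$. The requirements $2\mu/(a+b)\le\rho<T$ are equivalent to $M_1<M\le M_2$.

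In Case 4, the control falls from $a$ to $-b$ on an interval of length $\rho$ centered at $Q/(a+b)$. This interval lies in $(0,T)$ exactly when $M>M_2$. We have $\int(u+b)=Q$, and the last integral in (6) is $M_3-(a+b)\rho^2/24=M$.

We next check $v\le v_{\max}$ in Cases 2–4. If $R(0)\ge T$, then $\min\{v_0+at,v_1+b(T-t)\}\le v_{\max}$, which suffices. Otherwise $K>D(\bar s)$. Let $\bar v$ be the profile of Case 1 with $s=\bar s$. It covers a distance greater than $L$, so $M<M_3$. Both $\dot v$ and $\dot{\bar v}$ are saturations of affine functions, so their difference changes sign at most once. Since $v-\bar v$ vanishes at both ends, it has one sign. Its integral is negative, and thus $v\le\bar v\le v_{\max}$.

In all cases $v$ is concave and not affine, so $v>v_{\min}$ on $(0,T)$. Lemma 1 gives optimality of the nonextreme profiles. ∎

**Remark 1.** All these quantities are radical expressions in the data. Comparing $T$ with $R(s_k)$ selects an equation of degree at most two for $\bar s$. Comparing $K$ with $D(s_k)$ selects an equation for $s$ that is linear in $s$, linear in $s^4$, or of the form $s^4+\beta s=\gamma$ with $\beta>0$ and $\gamma\ge0$. In the last case Ferrari's formula gives, with real cube roots,

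$$s=\tfrac12\Big(\sqrt{2\beta/\sqrt{2\eta}-2\eta}-\sqrt{2\eta}\Big),\qquad \eta=\sum_\pm\Big(\tfrac{\beta^2}{16}\pm\sqrt{\tfrac{\beta^4}{256}+\tfrac{\gamma^3}{27}}\Big)^{1/3}.$$

**Theorem 2.** *Omit (3).*

*(i) Suppose, after reflection if necessary, that $L\ge v_0T$. The problem with free terminal speed is feasible exactly when the two-point problem with horizon $2T$, distance $2L$, end speeds $v_0,v_0$ and control bounds $\pm a$ is feasible. Its solution is the first half of that two-point solution.*

*(ii) Let $v^f$ be the terminal speed in (i), and let $v_1$ be the point of a closed interval $W\subseteq[v_{\min},v_{\max}]$ nearest to $v^f$. The problem with $v(T)\in W$ is feasible exactly when both the free problem and the two-point problem with this $v_1$ are feasible. The latter then gives its solution.*

**Proof.** (i) The case $L=v_0T$ is immediate. Otherwise, Theorem 1 and (7) show that the doubled problem is feasible exactly when $L\le\int_0^T\min\{v_0+at,v_{\max}\}\,dt$. This condition is also necessary for the free problem, and equality leaves only one trajectory. Under strict inequality, $\lambda$ in Theorem 1 is odd about $T$ and nonnegative on $[0,T]$. The first half is therefore admissible and covers $L$. Lemma 1 applies with $\lambda(T)=0$.

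(ii) Given a feasible $y$, the number $v_1$ lies between $\dot y(T)$ and $v^f$. Some convex combination of $y$ and the free solution thus has terminal speed $v_1$ and costs at most $J(y)$. ∎

### 3.3 Interdependence of Constraint Activation Cases

We now restore (3) and impose Assumptions 1–3. Fix $i\ge2$, suppose the earlier problems are feasible, and drop the index $i$. Write $p^*$ for the solution of (4), if it exists, and put

$$t^e=t_{i-1}^m+h,\qquad I=[t^0,t^e].$$

The boundary $q$ is admissible. It is a shifted optimal trajectory on $I$ and is affine after $t^e$. If $t^e\ge t^m$, then $q(t^m)\le L-\delta$ and (4) is infeasible. We therefore suppose $t^e<t^m$.

A *contact* of $x$ is a time at which $x=q$. If $x\le q$ on both sides of a contact, the speeds agree there as well.

**Lemma 2.** *Let $[r,r']$ lie in $I$ or in $[t^e,t^m]$. If $x\le q$ is admissible on $[r,r']$ and has the same end states as $q$, then $J(q|_{[r,r']})\le J(x)$.*

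**Proof.** After $t^e$, the cost of $q$ is zero. In $I$, insert $x(\cdot+h)+\delta$ into the trajectory of CAV $i-1$. The result is admissible and has the same boundary states. It lies nowhere ahead of the original trajectory, so it also satisfies that vehicle's rear-end constraint. Optimality of CAV $i-1$ gives the claim. ∎

The next lemma lets us vary a trajectory without disturbing it near a contact.

**Lemma 3.** *Let $x\ne z$ be admissible on $[r,r']$, with the same state at $r$ and $J(z)\le J(x)$. For each $c\in(r,r')$ there is an admissible $\tilde x$ with $J(\tilde x)<J(x)$ that equals $x$ near $r$ and equals $(x+z)/2$ on $[c,r']$. The same holds with the roles of the endpoints exchanged.*

**Proof.** See Appendix A. ∎

Call a trajectory ending at $t^m$ *relaxed* if it is admissible, meets the terminal conditions, and satisfies (3) for $t\ge t^e$. Let $\bar p$ be the cheapest relaxed trajectory from the entry state. If $t^e\le t^0$, problem (4) is this relaxed problem.

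**Theorem 3.** *The contacts of $p^*$ in $I$ form one interval, possibly a point or empty. So do its contacts in $[t^e,t^m)$. On each of the at most three remaining intervals, $p^*$ is a two-point solution. Consequently CAV $i$ has at most $16i-11$ arcs. The cheapest relaxed trajectory from any given state has at most $16$ arcs. All these arcs have degree at most three.*

**Proof.** Between two contacts in the same range, replace $p^*$ by $q$. By Lemma 2 the cost does not increase, so uniqueness gives $p^*=q$ there.

Suppose $x=p^*$ has no contact in $(r,r')$ but differs from the two-point solution between its states at $r$ and $r'$. Apply Lemma 3 at $r$. Then apply it at $r'$ to $x$ and the trajectory just obtained. This gives a cheaper admissible $\tilde x$ that differs from $x$ only on a compact subset of $(r,r')$. On that subset $q-x$ has a positive minimum. For small $\theta>0$, the trajectory $x+\theta(\tilde x-x)$ is therefore feasible and cheaper, a contradiction.

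Thus $p^*$ has at most $3\cdot5+1$ arcs besides those inherited on $I$. CAV 1 has at most five, which gives the stated count.

For a relaxed minimizer, the part before $t^e$, if any, is a two-point solution. The preceding arguments, applied to interior contacts of the remaining part, split it into at most two two-point solutions and one affine piece. ∎

**Remark 2.** A relaxed minimizer is given by Theorem 2 whenever that solution satisfies (3) after $t^e$. This is automatic if $v_{\min}(t^m-t^e)\ge\delta$, because then $x(t)\le L-v_{\min}(t^m-t)\le q(t)$ for $t\ge t^e$. The results below do not require this condition.

## 4 Analytical Solution of the Constrained Optimal Control Problem

Suppose $t^0<t^e<t^m$. We use two families of trajectories.

- For $\tau\in(t^0,t^e]$, let $A_\tau$ be the two-point solution from the entry state to the state of $q$ at $\tau$.
- For $\sigma\in I$, let $B_\sigma$ be the cheapest relaxed trajectory from the state of $q$ at $\sigma$.

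Define the sets of safe entry and exit times

$$E=\{\tau: A_\tau\text{ exists and }A_\tau\le q\},\qquad X=\{\sigma:B_\sigma\text{ exists and }B_\sigma\le q\}.$$

Given $q$, the set $E$ depends only on the entry data and $X$ only on the terminal data.

**Lemma 4.** *Let $y$ be the cheapest feasible trajectory having a contact at a given $r\in I$. Then $y=A_\tau\oplus q\oplus B_\sigma$ for some $\tau\in E$ and $\sigma\in X$ with $\tau\le r\le\sigma$. If $p^*$ has no contact in $I$, then $p^*=\bar p$.*

**Proof.** Let $\tau$ and $\sigma$ be the first and last contacts of $y$ in $I$. The variations in the proof of Theorem 3 preserve the contact at $r$. They give $y=q$ on $[\tau,\sigma]$ and $y=A_\tau$ on $[t^0,\tau]$.

If $\sigma=t^e$, the rest of $y$ is $B_\sigma$ by definition. Otherwise, suppose it differs from $B_\sigma$. Lemma 3 with $c=t^e$ gives a cheaper relaxed trajectory that equals $y$ near $\sigma$. Since $y<q$ on $(\sigma,t^e]$, a small step toward it is feasible, a contradiction.

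Finally, if $p^*<q$ on $I$, a small step toward $\bar p$ is feasible. Uniqueness gives $p^*=\bar p$. ∎

**Lemma 5.** *If $E\ne\varnothing$, it is an interval with a largest element $\tau_1$, and it consists of those $\tau\le\tau_1$ for which $A_\tau$ exists. If $X\ne\varnothing$, it is an interval with a least element $\tau_2$, and it consists of those $\sigma\ge\tau_2$ for which $B_\sigma$ exists.*

**Proof.** See Appendix B. ∎

In particular, when $E\ne\varnothing$, we have $\tau>\tau_1$ exactly when $A_\tau$ exists and violates (3). Hence $\tau_1$ can be located by bisection using Theorem 1. The time $\tau_2$ has the corresponding test with $B_\sigma$.

**Theorem 4.** *Under Assumptions 1–3, with $t^0<t^e<t^m$, the first applicable case below gives the solution of (4).*

**Case A.** *If $E$ and $X$ are nonempty and $\tau_1<\tau_2$, then*
$$p^*=A_{\tau_1}\oplus q|_{[\tau_1,\tau_2]}\oplus B_{\tau_2}.$$

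**Case B.** *If $\bar p$ exists and $\bar p\le q$, then $p^*=\bar p$.*

**Case C.** *If $E\cap X\ne\varnothing$, then $G(\tau)=J(A_\tau)+J(B_\tau)$ attains its minimum on this interval, and $p^*=A_\tau\oplus B_\tau$ for every minimizer $\tau$.*

**Case D.** *Otherwise, (4) is infeasible.*

**Proof.** In Case A, let $y$ be the displayed trajectory, which is feasible. Every trajectory $A_\tau\oplus q\oplus B_\sigma$ in Lemma 4 has $\tau\le\tau_1$ and $\sigma\ge\tau_2$. It equals $q$ on $[\tau_1,\tau_2]$ and therefore costs at least $J(y)$. Hence

$$J(w)\ge J(y)\quad\text{for every feasible $w$ with a contact in $I$.} \tag{9}$$

Suppose $p^*$ has no such contact, so that $p^*=\bar p$. The trajectory $A_{\tau_2}$ exists, since $y|_{[t^0,\tau_2]}$ is a competitor for it. The two differ because $\tau_2\notin E$. Thus the relaxed trajectory $x=A_{\tau_2}\oplus B_{\tau_2}$ satisfies

$$J(\bar p)\le J(x)<J(y).$$

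Now $\max_I(\bar p-q)<0\le\max_I(x-q)$. Some convex combination $w$ of $\bar p$ and $x$ therefore has $\max_I(w-q)=0$. It is feasible, has a contact in $I$, and costs at most $J(x)$. This contradicts (9). So $p^*$ has a contact in $I$, and (9) gives $p^*=y$.

Case B is immediate.

Suppose Cases A and B fail. Every $\tau\in E\cap X$ gives a feasible trajectory of cost $G(\tau)$. Conversely, if (4) is feasible, Lemma 4 gives $p^*=A_\tau\oplus q\oplus B_\sigma$ with $\tau\in E$, $\sigma\in X$ and $\tau\le\sigma$. Since $\tau_2\le\tau_1$, the time $r=\max(\tau,\tau_2)$ lies in both $[\tau,\tau_1]\subseteq E$ and $[\tau_2,\sigma]\subseteq X$. At $r$, the trajectory $p^*$ has the state of $q$, so $J(p^*)\ge G(r)$. Hence $\min G=J(p^*)$. Uniqueness proves Case C, and Case D follows. ∎

The tests defining $E$ and $X$ appear to involve the whole boundary. In fact they are local.

**Lemma 6.** *Let $z$ be a two-point solution on $[r,r']\subseteq I$. Suppose it has the state of $q$ at one endpoint and satisfies $z\le q$ at the other. If $z\le q$ on the six arcs of $q|_{[r,r']}$ nearest the first endpoint (on all arcs, if there are fewer), then $z\le q$ throughout.*

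**Proof.** See Appendix C. ∎

For the next result, an *operation* is an exact real arithmetic operation, a comparison, a list update, or the extraction of the real roots of a univariate polynomial whose degree is bounded by an absolute constant.

**Theorem 5.** *Under Assumptions 1–3, $O(N)$ operations suffice to solve (4) for all $N$ CAVs, or to find the first CAV for which it is infeasible. Each trajectory is returned as at most one interval on which it equals $q_i$, together with at most $21$ further arcs.*

**Proof.** We use the Tarski–Seidenberg theorem: a first-order formula over the reals is equivalent to a Boolean combination of polynomial inequalities in its free variables; see Basu et al. (2006). For a fixed formula, this elimination is done once. For given parameter values, one can then decide solvability and find a solution in $O(1)$ operations, by choosing coordinates successively at or between roots of univariate polynomials.

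By Theorems 1 and 3, $A_\tau$ is the cheapest competitor with at most $5$ cubic arcs, while $B_\sigma$ and $\bar p$ are the cheapest with at most $16$. Their knots and coefficients are thus defined by formulas of fixed size.

Lemma 6 applies to $A_\tau$. It also applies to $B_\sigma|_{[\sigma,t^e]}$, which is a two-point solution with $B_\sigma(t^e)\le q(t^e)$. On one arc of $q$, membership in $E$ or $X$ therefore involves only a bounded number of neighboring arcs. In $O(1)$ operations we can find the parts of $E$ and $X$ on that arc, test $\bar p\le q$ there, and minimize $G$ there if a minimum is attained.

Store the arcs of CAV $i$ in a doubly linked list, in the coordinates $(t-ih,\ p+i\delta)$. In these coordinates $q_i$ is the stored trajectory of CAV $i-1$, so inherited arcs need no update. Let $n_i$ be the length of the list.

Scan from the left until an arc misses $E$ after an earlier arc has met it, or until the list ends. By Lemma 5 this finds $\tau_1$ or shows $E=\varnothing$. Scan from the right for $\tau_2$ in the same way.

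In Case A, let $k_i$ arcs meet $[\tau_1,\tau_2]$. The scans visit $n_{i-1}-k_i+O(1)$ arcs. Delete the arcs outside this interval and shorten the two end arcs. Attach $A_{\tau_1}$ and $B_{\tau_2}$, merging equal neighboring polynomials.

In every other case, including $t^e\le t^0$, put $k_i=0$. One further pass finds the solution or detects infeasibility, and the old list is discarded.

In all cases the work is $O(n_{i-1}-k_i+1)$, and $n_i\le k_i+21$. It is therefore at most a constant times $n_{i-1}-n_i+22$. Since $n_1\le5$, the sum over $i$ is $O(N)$. ∎

Root extraction in Theorem 5 cannot be restricted to radicals.

**Theorem 6.** *There is an instance with $N=2$, $h=0$ and all data in $\mathbb Q(\sqrt[3]4)$ in which CAV 2 has exactly one contact, and its time is not expressible by radicals in the data.*

**Proof.** See Appendix D. ∎

## 5 Examples

**A prescribed terminal speed.** Mahbub and Malikopoulos (2021) use $L=200$, $T=10$, $v_0=14.3$, $v_{\max}=22$ and $a=1.8$, in SI units. Add $v_1=20$, $b=3$ and $v_{\min}=0$. Then $K=20$, while

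$$D(s_1)\approx17.41,\qquad D(\bar s)\approx20.44,\qquad D(s_0)\approx24.87.$$

Theorem 1 shows that the acceleration bound and the upper speed bound are active, and that the braking bound is not. The equation $0.243s^4+4s/3=20-7.7^2/3.6$ gives $s\approx1.562$. Full acceleration ends at about $2.08$ s, and the CAV cruises at $v_{\max}$ from about $6.47$ s to $6.88$ s.

**A queue with many arcs.** Take $h=0$, $V\in(v_{\min},v_{\max})$, times $r_2>\dots>r_N>N\delta/V$, and $L>Vr_2$. For small $\kappa>0$ put

$$p_i(t)=Vt-i\delta-\kappa\sum_{l=2}^i(r_l-t)_+^3.$$

Read the boundary data from the passages through $0$ and $L$. Each CAV enters before $r_N$, and (2), (3) and Assumption 3 hold.

Apply (5) with $\lambda=\ddot p_i$. Since $p_i(r_l)=q_i(r_l)$ for $2\le l\le i$, every feasible $y$ satisfies

$$J(y)-J(p_i)\ge6\kappa\sum_{l=2}^i\big(q_i(r_l)-y(r_l)\big)\ge0.$$

Thus $p_i$ is optimal, and it has exactly $i$ arcs. The linear growth in Theorem 3 is therefore necessary. This queue has $N(N+1)/2$ arcs in total, so Theorem 5 depends on sharing inherited arcs.

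## 6 Concluding Remarks

We extended the condition-based solution of the low-level problem to arbitrary terminal speed intervals and to the rear-end constraint (3), with exact feasibility tests. One vehicle is solved by radicals. A queue is solved in linearly many algebraic operations, and radicals no longer suffice.

Three limitations remain. Each CAV is optimal given its predecessor, so the sum of the costs need not be minimal. The proofs do not cover a safe distance linear in the instantaneous speed, for which a contact does not force the two speeds to agree. Finally, Theorem 5 counts exact operations, and we have not estimated its constants or its bit complexity.

## Appendix

### A Proof of Lemma 3

Put $e=\dot z-\dot x$. By strict convexity, $J((x+z)/2)<J(x)$. If $e=0$ on $[r,c]$, take $\tilde x=(x+z)/2$. Otherwise, decrease $c$ so that $e(c)\ne0$.

Choose smooth, nonnegative, compactly supported functions $\phi_1,\phi_2$ that vanish near $0$. Require $\phi_1(e(c))=1$, and let $\phi_2\not\equiv0$ be supported strictly between $0$ and $e(c)$. Since $e$ is continuous and $e(r)=0$, we have $\int_r^c\phi_2(e)\,dt>0$. Define

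$$f_\varepsilon(\xi)=\operatorname{sgn}(\xi)(|\xi|-\varepsilon)_++\alpha_1\phi_1(\xi)+\alpha_2\phi_2(\xi).$$

The conditions $f_\varepsilon(e(c))=e(c)$ and $\int_r^cf_\varepsilon(e)=\int_r^ce$ form an invertible triangular system, with solution $\alpha_1,\alpha_2=O(\varepsilon)$. For small $\varepsilon$, the function $f_\varepsilon$ vanishes on $[-\varepsilon,\varepsilon]$ and has derivative $1+O(\varepsilon)\in[0,2]$ elsewhere.

Let $\tilde x$ start at $x(r)$, with speed $\dot x+\frac12f_\varepsilon(e)$ on $[r,c]$ and $\dot x+\frac12e$ afterwards. It equals $x$ near $r$ and the midpoint on $[c,r']$. Its speed lies between those of $x$ and $z$. So does its acceleration almost everywhere, and hence it is admissible.

A Lipschitz function has zero derivative almost everywhere on each level set. Therefore $\ddot{\tilde x}\to(\ddot x+\ddot z)/2$ almost everywhere as $\varepsilon\to0$. Dominated convergence gives $J(\tilde x)<J(x)$ for small $\varepsilon$. Integrating from $r'$ instead proves the other version. ∎

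### B Proof of Lemma 5

If $A_\tau$ exists, so does $A_{\tau'}$ for every later $\tau'\in I$, because $A_\tau\oplus q$ is a competitor. Likewise, existence of $B_\sigma$ passes to earlier times.

*The set $E$ is an interval.* Let $\tau<\tau'\in E$, and suppose $A_\tau$ exists. On $[t^0,\tau']$ put $x=A_\tau\oplus q$ and $z=A_{\tau'}$, so that $J(z)\le J(x)$. Since $z\le q$ and $x(\tau)=q(\tau)$, some convex combination $w$ of $x$ and $z$ has $\max_{[t^0,\tau]}(w-q)=0$. Then $w\le q$ on all of $[t^0,\tau']$, and it has a contact $r\in(t^0,\tau]$.

Let $y$ equal $w$ up to $r$ and $q$ afterwards. Lemma 2 gives $J(y)\le J(w)\le J(x)$. Both $x$ and $y$ equal $q$ after $\tau$, so uniqueness gives $y=A_\tau$ on $[t^0,\tau]$. Thus $\tau\in E$.

*The set $X$ is an interval.* Let $\sigma>\sigma'\in X$, and suppose $B_\sigma$ exists. On $[\sigma',t^m]$ put $x=q\oplus B_\sigma$ and $z=B_{\sigma'}$. Choose a convex combination $w$ with $\max_{[\sigma,t^e]}(w-q)=0$, attained at $r$. Then $w$ is relaxed, $w\le q$ everywhere, and $J(w)\le J(x)$. Replacing $w$ by $q$ on $[\sigma',r]$ does not increase its cost. Uniqueness identifies the result with $B_\sigma$ after $\sigma$, so $\sigma\in X$.

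*The extreme times are attained.* Suppose $\tau_1=\sup E\notin E$. Let $y$ be the cheapest admissible trajectory with $y\le q$ from the entry state to the state of $q$ at $\tau_1$. This family contains $A_\tau\oplus q$ for every $\tau\in E$, but not $A_{\tau_1}$. Lemma 3 gives a cheaper admissible $\tilde y$ with the same end states that equals $y$ near $\tau_1$.

If $y<q$ on $[t^0,\tau_1)$, a small step toward $\tilde y$ contradicts minimality. Otherwise $y$ has an earlier contact, and Lemma 2 with uniqueness gives $y=q$ near $\tau_1$. Then $\tilde y=q$ on $[\tau,\tau_1]$ for some $\tau\in E$. This gives $J(A_\tau\oplus q)\le J(\tilde y)<J(y)$, again a contradiction.

Suppose $\tau_2=\inf X\notin X$, so that $\tau_2<t^e$. Let $y$ be the cheapest relaxed trajectory with $y\le q$ from the state of $q$ at $\tau_2$. Lemma 3, with $z=B_{\tau_2}$ and $c=t^e$, gives a cheaper relaxed $\tilde y$ that equals $y$ near $\tau_2$. If $y<q$ on $(\tau_2,t^e]$, a small step gives a contradiction. Otherwise $y=q$ near $\tau_2$, and $J(q\oplus B_\sigma)\le J(\tilde y)<J(y)$ for $\sigma\in X$ close to $\tau_2$. This is also a contradiction. ∎

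### C Proof of Lemma 6

Put $g=q-z$, and suppose $g$ is negative somewhere. Then $q|_{[r,r']}$ has more than six arcs. Since $z$ has at most five, $g$ cannot vanish on all six tested arcs. It is therefore positive somewhere on them.

If the states agree at $r'$, then $\dot g$ takes negative, positive and negative values in that order, and $\dot g(r')=0$. If they agree at $r$, it takes positive, negative and positive values, and $\dot g(r)=0$. In both cases there is a component $C_1$ of $\{\dot g>0\}$ and a later component $C_2$ of $\{\dot g<0\}$ such that $\dot g$ vanishes at all their endpoints.

Choose $\alpha_1,\alpha_2\in(0,1)$ so that

$$\Omega(t)=\int_r^t(\alpha_1\mathbf 1_{C_1}+\alpha_2\mathbf 1_{C_2})\,\dot g$$

vanishes at $r'$. Then $\Omega\ge0$, and $\dot\Omega$ is Lipschitz and zero at both ends. The speeds and accelerations of $q-\Omega$ and $z+\Omega$ are convex combinations of those of $q$ and $z$. Both are thus admissible, with the end states of $q$ and $z$ respectively. Expanding squares on $[r,r']$ gives

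$$J(q-\Omega)+J(z+\Omega)=J(q)+J(z)-\sum_{k=1}^2\alpha_k(1-\alpha_k)\int_{C_k}\ddot g^{\,2}\,dt<J(q)+J(z).$$

But $J(q-\Omega)\ge J(q)$ by Lemma 2, and $J(z+\Omega)\ge J(z)$ by optimality of $z$. This is a contradiction. ∎

### D Proof of Theorem 6

*The instance.* Take $\delta=5$, $v_{\min}=0$, $v_{\max}=22$, $a=\sqrt[3]4$ and $b=2$. Put

$$V=\tfrac{41}2,\qquad g_0=150-200/a>0,\qquad L=g_0+130V-\tfrac16.$$

CAV 1 enters at time $-(g_0+5)/V$ with speed $V$. It is assigned the travel time $L/V$ and $W_1=\{V\}$. Hence $q(t)=g_0+Vt$. CAV 2 has $t^0=0$, $v^0=2$, $t^m=130$ and $W_2=\{20\}$.

*The solution.* By continuity there is $\xi\in(3,4)$ with

$$\xi+\zeta^4=30,\qquad \zeta=\xi^2/(1+\xi). \tag{10}$$

Put $\theta=\xi/(1+\xi)\in(\frac34,\frac45)$ and $\tau=130-\theta$. Then $\zeta=\theta^2/(1-\theta)>2$ and $\zeta^4+\zeta=\tau-100$. Define

$$s=\sqrt3\,\zeta,\quad j=s^{-2},\quad k=\frac{3\theta-2}{\theta^3},\quad t_1=\frac{20}a+\frac{as^2}2,\quad t_2=\tau-3\zeta.$$

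Since $\zeta^4<27$ and $1.5<a<1.6$, we have $s<\sqrt{40}/a$ and $t_1<27<t_2$. Also $k>\frac14>j$. Let $p$ have control $\operatorname{sat}\lambda$, where

$$\lambda(t)=\begin{cases}j\big[(t_1-t)_+-(t-t_2)_+\big],&t\le\tau,\\ -1/\zeta-k(t-\tau),&t\ge\tau.\end{cases}$$

This function is continuous and at least $-(2\theta-1)/\theta^2\ge-1$. By (8), the speed rises to $22$, stays there on $[t_1,t_2]$, and falls to $V$ at $\tau$. Moreover,

$$p(\tau)=22\tau-200/a-\tfrac32(\zeta^4+\zeta)=q(\tau).$$

Before $\tau$, the gap $q-p$ increases from $g_0$ and then decreases strictly to zero. After $\tau$ it increases strictly. On $[\tau,130]$ the speed falls by $\theta/\zeta+k\theta^2/2=\frac12$, and the gap grows to $\theta^2/(2\zeta)+k\theta^3/6=\frac16$. Thus $p$ is feasible, with $\tau$ as its only contact.

For a feasible $y$, put $e=\dot y-\dot p$. Inequality (5) gives

$$J(y)-J(p)\ge-j\int_{t_1}^{t_2}e\,dt+(k-j)\big(q(\tau)-y(\tau)\big)\ge0.$$

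Hence $p$ is optimal.

*The Galois group.* By (10), $\xi$ is a root of

$$f(Y)=Y^8+(Y-30)(1+Y)^4.$$

Modulo $2$, $f=Y(Y^7+Y^4+1)$. The second factor is irreducible, because it has no root in $\mathbb F_4$ or $\mathbb F_8$. Indeed, it equals $1$ on $\mathbb F_4$ and $Y^4$ on $\mathbb F_8\setminus\{0\}$.

If $f$ were reducible over $\mathbb Q$, it would therefore have an integer root $n$. Then $1+n$ divides $n^8$, so $n\in\{0,-2\}$. But $f(0)=-30$ and $f(-2)=224$. Thus $f$ is irreducible.

By Dedekind's theorem, the factor degrees of a squarefree reduction modulo a prime occur as a cycle type in the Galois group. The group of $f$ therefore contains a $7$-cycle. Being transitive, it is doubly transitive and hence primitive.

The polynomial $f$ has exactly two real roots. To see this, note that $f(-1)\ne0$ and regard the left side of (10) as a function of $\xi$. For $\xi>-1$ it is convex, vanishes at $0$, and tends to infinity at both ends. For $\xi<-1$ we have $|\zeta|\ge\max(4,|\xi|)$, so it is at least $252$. Complex conjugation is thus an involution fixing exactly two roots.

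By a theorem of Galois, a solvable primitive group of degree $8$ acts by affine maps on $\mathbb F_2^3$; see Dixon and Mortimer (1996). An affine involution with a fixed point is conjugate to a linear map $S$ with $(S-\mathrm{Id})^2=0$. The kernel of $S-\mathrm{Id}$ then has dimension at least two, so the involution fixes at least four points. Hence the group of $f$ is not solvable.

Since $f$ is irreducible, $\xi$ is not expressible by radicals over $\mathbb Q$. Neither is $\tau$, because $\xi=\theta/(1-\theta)$ and $\theta=130-\tau$. The data are themselves radical over $\mathbb Q$, which proves the theorem. ∎
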